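\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\leftarrow}
\newcommand{\seen}{\mathtt{seen}}
\newcommand{\nxt}{\mathtt{next}}
\newcommand{\race}{\mathtt{race}}
\newcommand{\st}{\mathit{st}}
\newcommand{\comp}{\mathit{comp}}

\title{On Function-Free General Logic Programs\\ that Terminate on Every Database}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We call a function-free general logic program \emph{universally acceptable} if it is acceptable, and hence terminates under the Prolog selection rule, on top of every finite database. We prove that these programs compute exactly the relations definable in least fixpoint logic, with no order assumed on the database. Thus every function-free program, read under the well-founded semantics, can be compiled into one that terminates without tabling, loop checks, cut or data structures. Eight clauses suffice for reachability in arbitrary finite directed graphs.

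Two features of the construction are unavoidable. The first is recursion through negation: no universally acceptable stratified program computes reachability. The second is exponential cost: for one Datalog query, every general program, even with function symbols, has complete LDNF-trees of worst-case size $2^{\Omega(n^{1/6})}$ on databases with at most $n$ constants, none of which occurs in the program.
\end{abstract}

\section{Introduction}

A module is most useful when its termination can be established once, whatever lies beneath it. Bossi, Cocco, Etalle and Rossi \cite{BCER} pursue this aim for general logic programs under LDNF-resolution. Building on the acceptable programs of Apt and Pedreschi \cite{AP93,AP94}, they show that each module of a hierarchy can be verified with a level mapping of its own. The separate proofs are tied together by a complete model of the program and a boundedness condition on queries.

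These results explain how to verify a given module. They do not say which tasks admit a module whose termination is independent of the data below it. The question already arises in the simplest hierarchy, a function-free module on top of a finite set of facts. The usual two clauses for reachability loop on cyclic graphs. The standard remedies are to assume that the graph is acyclic, to carry a list of visited vertices \cite{AP93}, or to add loop checks \cite{BAK91} or tabling \cite{CW96} to the interpreter. One may expect some such remedy to be necessary. A function-free atom holds a fixed number of constants, so it cannot list the visited vertices, and an unordered database offers no counter.

We prove that no remedy is necessary. \emph{The function-free modules that are acceptable on top of every finite database compute exactly the relations definable in least fixpoint logic} (Theorem~\ref{thm:main}). This is also the expressive power of arbitrary function-free programs under the well-founded semantics. So, in the function-free setting, termination in every context costs nothing in expressive power, and tabling adds nothing to it.

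The closest earlier result is due to Flum, Kubierschky and Lud\"ascher \cite{FKL97}. They define every fixpoint relation by a program whose well-founded model is always two-valued. A two-valued model does not make Prolog terminate, and we show that no program in their normal form both computes reachability and is acceptable on all graphs.

Our termination proof relies on the truth values of negative literals defined in the very module being verified. This is the information that a \emph{complete} model supplies in \cite{AP93,BCER}. We prove that it is indispensable: a function-free hierarchy that can be shown acceptable on all graphs without it does not compute reachability (Theorem~\ref{thm:positive}). This applies in particular to stratified programs. Finally, our modules can be made to have LDNF-trees of size $2^{n^{O(1)}}$ on databases with $n$ constants. For a fixed Datalog query we prove a lower bound $2^{\Omega(n^{1/6})}$, which holds even when function symbols are allowed (Theorem~\ref{thm:cost}).

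Section~\ref{sec:prel} fixes the notation and states the known results that we use. Section~\ref{sec:main} gives the construction and the main theorem. Section~\ref{sec:models} shows the need for complete models, and Section~\ref{sec:cost} deals with cost. Section~\ref{sec:compare} compares our result with \cite{FKL97}. Section~\ref{sec:concl} discusses further related work.

\section{Preliminaries}\label{sec:prel}

We follow the notation of \cite{BCER}. Bold letters denote sequences, $\comp(P)$ is Clark's completion of $P$, and all interpretations are Herbrand interpretations.

\subsection{General Programs and LDNF-Resolution}

A \emph{program} is a finite set of clauses whose bodies may contain negative literals. LDNF-resolution selects the leftmost literal. A ground negative literal is resolved by building a subsidiary tree, and a non-ground one makes the derivation \emph{flounder}.

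All trees are built in full. The \emph{complete LDNF-tree} of a query consists of its LDNF-tree and, recursively, all subsidiary trees. The query \emph{terminates} if this tree is finite, and its \emph{cost} is the number of nodes.

A relation is \emph{defined in} $P$ if it occurs in a head of $P$. A literal is defined in $P$ if its relation is. The program $P$ \emph{extends} $R$ if no relation defined in $P$ occurs in $R$. In a \emph{hierarchy} $R_m\sqsupset\dots\sqsupset R_1$, each $R_i$ extends the union of the lower programs.

\subsection{Acceptability}

A \emph{level mapping} $|\ |$ assigns natural numbers to ground atoms, and $|\neg A|=|A|$. Let $\mathit{Neg}^*_P$ consist of the relations that occur negatively in $P$ and those on which they depend. A model of $P$ is \emph{complete} if it satisfies the completed definitions of the relations in $\mathit{Neg}^*_P$. Every model of $\comp(P)$ is complete.

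\begin{definition}[Acceptable Program]
$P$ is \emph{acceptable wrt.}\ a level mapping $|\ |$ and a complete model $M$ if, for every ground instance $A\la\mathbf A,B,\mathbf B$ of a clause of $P$, $M\models\mathbf A$ implies $|A|>|B|$. It is \emph{acceptable} if such $|\ |$ and $M$ exist.
\end{definition}

In an acceptable program all ground queries terminate. The converse holds if no ground query flounders \cite{AP93}.

\begin{proposition}\label{prop:ap}
Let $P$ be acceptable wrt.\ $|\ |$ and $I$.
\begin{enumerate}
\item $\comp(P)$ has exactly one model $M_P$, which is the well-founded model of $P$. A ground atom that does not flounder succeeds iff it belongs to $M_P$.
\item $P$ is acceptable wrt.\ $|\ |$ and $M_P$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first item, see \cite{AP93}. There Fitting's least three-valued model is shown to be two-valued, and the well-founded model extends it \cite{VRS91}.

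For the second, we show by induction on $|A|$ that $A\in M_P$ implies $A\in I$, and that the converse holds for relations in $\mathit{Neg}^*_P$. If $A\in M_P$, some ground clause for $A$ has its body true in $M_P$. Reading the body from left to right, each literal has a lower level than $A$, and so is true in $I$. Hence $A\in I$. If $A\in I$ and its relation is in $\mathit{Neg}^*_P$, some ground clause for $A$ has its body true in $I$. Its literals have lower levels and relations in $\mathit{Neg}^*_P$, so $A\in M_P$. Thus every body prefix true in $M_P$ is true in $I$.
\end{proof}

A class of queries is \emph{$P$-closed} if it contains the non-empty prefixes and the LDNF-descendants in $P$ of its members. An atom is \emph{bounded} if the levels of its ground instances are bounded.

\begin{theorem}[Theorem 9 in \cite{BCER}]\label{thm:bcer}
Let $P$ extend $R$, let $M$ be a complete model of $P\cup R$, and let $\mathcal C$ be a $(P\cup R)$-closed class. Assume that $P$ is acceptable wrt.\ $|\ |$ and $M$, that the queries in $\mathcal C$ terminate in $R$, and that the atoms in $\mathcal C$ defined in $P$ are bounded. Then the queries in $\mathcal C$ terminate in $P\cup R$.
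\end{theorem}

\subsection{Modules and Databases}

Fix a finite set of \emph{database relations}, including a unary relation $\mathtt{dom}$. A \emph{database} is a finite set of facts over these relations whose arguments are constants. It has at least one constant, and it contains $\mathtt{dom}(a)$ for each of its constants $a$. A database is therefore just a finite relational structure.

A \emph{module} is a program without function symbols or constants that defines no database relation. Auxiliary constants would add nothing, since they can be removed by specializing the relations in which they occur. A \emph{global relation} assigns to each database a relation of fixed arity on its constants.

\begin{definition}[Universally Acceptable Module]
A module $P$ is \emph{universally acceptable} if $P\cup D$ is acceptable for every database $D$. For each of its relations $p$, it \emph{computes} the global relation $D\mapsto\{\mathbf a\mid p(\mathbf a)\in M_{P\cup D}\}$.
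\end{definition}

We also need bottom-up iteration, which we define for arbitrary programs.

\begin{definition}[Stages]
Let $P$ extend $R$, and let $N$ be a model of $\comp(R)$ over the Herbrand universe of $P\cup R$. Relations not defined in $R$ are empty in $N$. The \emph{stages of $P$ over $N$} are $S_0=\emptyset$ and
\[
S_{i+1}=S_i\cup\{H\mid H\la\mathbf L\text{ is in }\mathit{ground}(P)\text{ and }N\cup S_i\models\mathbf L\}.
\]
\end{definition}

If no relation defined in $P$ occurs negatively, the stages approach the least model of $P$ over $N$. In general they give the \emph{inflationary} semantics. For a module over a database they become stationary after polynomially many steps.

\begin{theorem}[\cite{GS86,AV91,VG93}; see {\cite[Chapters 14 and 15]{AHV95}}]\label{thm:lfp}
The following are effectively equivalent for a global relation.
\begin{enumerate}
\item It is definable in least fixpoint logic.
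\item For some module $P$ and relation $p$, its value on every $D$ is the extension of $p$ in the last stage of $P$ over $D$.
\item For some module $P$ and relation $p$, its value on every $D$ is the true part of $p$ in the well-founded model of $P\cup D$.
\end{enumerate}
\end{theorem}

\section{Termination on Every Database}\label{sec:main}

We first prove a result about two arbitrary programs, and then specialize it to modules and databases.

The plan is to evaluate the stages from the top down. As there are no numerals, an atom serves as a name for the stage at which it first appears. This is the classical idea behind stage comparison \cite{Mos74,Imm86,GS86}. The difficulty lies in passing from a name of stage $i$ to a name of stage $i-1$. Stage comparison guesses such a name, but LDNF-resolution explores the wrong guesses too, and they may lead to a loop. We instead count up from stage $0$ each time. We move from stage $j$ to stage $j+1$ only after stage $j$ has certified that $j+1<i$.

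A \emph{clock} is an atom defined in $P$, or a new nullary symbol $0$. For $A=p(\mathbf s)$ and a clock $C=q(\mathbf t)$, we write $\seen(A;C)$ for $\seen_{p,q}(\mathbf s,\mathbf t)$, where $\seen_{p,q}$ is a new relation. We use $\nxt(A;C)$ and $\race(A;B;C)$ in the same way. The notation involves no new function symbols.

\begin{definition}[Race Transformation]
For a literal $L$ and a clock $C$, let $L^C=L$ if $L$ is not defined in $P$. Otherwise $L^C$ is obtained by replacing the atom $B$ of $L$ with $\seen(B;C)$. The program $P^\diamond$ consists of the clauses
\[
\begin{array}{lrcl}
\mathtt{t1:}&\nxt(H;C)&\la&L_1^C,\dots,L_k^C\\
\mathtt{t2:}&\nxt(A;C)&\la&\seen(A;C)\\
\mathtt{t3:}&\seen(A;B)&\la&\race(A;B;0)\\
\mathtt{t4:}&\race(A;B;C)&\la&\nxt(A;C)\\
\mathtt{t5:}&\race(A;B;C)&\la&\neg\nxt(B;C),\ \nxt(E;C),\\
&&&\neg\seen(E;C),\ \race(A;B;E)\\
\mathtt{t6:}&A&\la&\seen(A;A).
\end{array}
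\]
Here $H\la L_1,\dots,L_k$ ranges over the clauses of $P$. The letters $A,B,E$ range over the most general atoms defined in $P$, and $C$ ranges over these atoms and $0$. Each letter has its own fresh variables.
\end{definition}

There are no clauses for $\seen(A;0)$. The size of $P^\diamond$ is polynomial in that of $P$, and $P^\diamond$ does not depend on the lower program.

\begin{theorem}\label{thm:race}
Let $P$ extend $R$, let $N$ be a model of $\comp(R)$, and suppose that the stages of $P$ over $N$ satisfy $S_{\ell+1}=S_\ell$ for some natural number $\ell$. Then there is a model $M$ of $\comp(P^\diamond\cup R)$ such that
\begin{itemize}
\item $M$ agrees with $N\cup S_\ell$ on the relations of $P\cup R$;
\item $P^\diamond$ is acceptable wrt.\ $M$ and a level mapping with values at most $(\ell+3)^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\st(0)=0$. For a ground atom $A$ defined in $P$, let $\st(A)$ be the least $i$ with $A\in S_i$, or $\ell+1$ if there is none. Below, $b=\st(B)\geq1$ and $c=\st(C)$. Extend $N\cup S_\ell$ to $M$ by
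\[
\begin{array}{lcl}
\seen(A;C)\in M&\text{iff}&A\in S_c,\\
\nxt(A;C)\in M&\text{iff}&A\in S_{c+1},\\
\race(A;B;C)\in M&\text{iff}&A\in S_{\max(b,c+1)}.
\end{array}
\]
Call the first three literals of $\mathtt{t5}$ its \emph{guard}. The guard is true in $M$ iff $B\notin S_{c+1}$ and $E\in S_{c+1}\setminus S_c$. In that case
\begin{equation}\label{eq:guard}
\st(E)=c+1\leq\ell\qquad\text{and}\qquad b\geq c+2 .
\end{equation}

\emph{The model.} We check that a ground atom of a new relation, or of a relation defined in $P$, is in $M$ iff one of its clause bodies is true in $M$.

For $\nxt$ this is the definition of $S_{c+1}$. The atoms $\seen(A;0)$ are false, since $S_0=\emptyset$. Both sides of $\mathtt{t3}$ say $A\in S_b$, since $b\geq1$. Both sides of $\mathtt{t6}$ say $A\in S_\ell$.

For $\race(A;B;C)$ there are two cases. Suppose that the guard is true for some $E$. By (\ref{eq:guard}), for every such $E$ both the head and the last literal of $\mathtt{t5}$ say $A\in S_b$. The body of $\mathtt{t4}$ also implies $A\in S_b$, so the equivalence holds. Suppose instead that the guard is false for every $E$. Then $B\in S_{c+1}$ or $S_{c+1}=S_c$. Either way $S_{\max(b,c+1)}=S_{c+1}$, so the head is equivalent to the body of $\mathtt{t4}$.

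\emph{The level mapping.} Assign pairs to ground atoms as follows:
\[
\begin{array}{lcl}
\race(A;B;C)&\mapsto&(\max(b,c+1),\ \ell+1-c),\\
\seen(A;C)&\mapsto&(c,\ \ell+2),\\
\nxt(A;C)&\mapsto&(c,\ \ell+3),\\
A\text{ defined in }P&\mapsto&(\ell+2,\ 0).
\end{array}
\]
An atom with pair $(x,y)$ gets level $1+x(\ell+4)+y$, and all other atoms get level $0$. Levels are at most $(\ell+3)^2$, and they order the pairs lexicographically.

In $\mathtt{t1}$ and $\mathtt{t2}$ the head has pair $(c,\ell+3)$, while a body literal has pair $(c,\ell+2)$ or level $0$. In $\mathtt{t3}$ the pair drops from $(b,\ell+2)$ to $(b,\ell+1)$. In $\mathtt{t6}$ the first component drops. The body of $\mathtt{t4}$ and the literals of the guard have first component $c<\max(b,c+1)$. Finally, if the guard is true, then by (\ref{eq:guard}) the head of $\mathtt{t5}$ has pair $(b,\ell+1-c)$ and its last literal has pair $(b,\ell-c)$.
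\end{proof}

The level mapping ignores $R$ and makes every atom bounded. Theorem~\ref{thm:bcer} therefore applies directly, also to a lower program that has function symbols and is not acceptable. We illustrate this for well-moded programs in the sense of \cite{BCER}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:race}, suppose that $P\cup R$ is well-moded, that the relations defined in $P$ have only output positions, and that all well-moded queries terminate in $R$. Then every ground atom defined in $P$ terminates in $P^\diamond\cup R$.
\end{corollary}
\begin{proof}
In $\seen$, $\nxt$ and $\race$, declare the arguments of the first atom as output and the others as input. Declare all positions in the heads of $\mathtt{t6}$ as input. By inspection, $P^\diamond\cup R$ is well-moded. The well-moded queries then form a closed class \cite{BCER}, and Theorem~\ref{thm:bcer} gives the claim.
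\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
A global relation is computed by a universally acceptable module iff it is definable in least fixpoint logic. The module can be obtained effectively from a defining formula. It can be chosen so that, on every database, all queries terminate and no atomic query flounders.
\end{theorem}
\begin{proof}
If $P$ is universally acceptable, then $M_{P\cup D}$ is the well-founded model of $P\cup D$. By Theorem~\ref{thm:lfp}, the relations that $P$ computes are definable.

Conversely, take a module $P$ as in item 2 of Theorem~\ref{thm:lfp}. Form $P^\diamond$, and prefix each clause body with $\mathtt{dom}(X)$ for every variable $X$ of the clause. Call the resulting module $P'$.

Let $D$ be a database. The Herbrand base is finite, so Theorem~\ref{thm:race} applies with $R=N=D$. All ground $\mathtt{dom}$ atoms are true and have level $0$, so its conclusion holds for $P'$ as well. Since $D$ consists of facts, $P'\cup D$ is acceptable. By Proposition~\ref{prop:ap}, its model is $M$, which agrees with the last stage of $P$.

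Theorem~\ref{thm:bcer}, with $\mathcal C$ the class of all queries, gives termination. The $\mathtt{dom}$ atoms ground each clause before any other literal of its body is selected. Hence no atomic query flounders.
\end{proof}

\begin{corollary}
From a module $P$ and a relation $p$ one can construct universally acceptable modules that compute the true, false and undefined parts of $p$ in the well-founded model of $P\cup D$.
\end{corollary}
\begin{proof}
The true part is definable by Theorem~\ref{thm:lfp}. So is the false part, after adding a clause $p'(\mathbf X)\la\neg p(\mathbf X)$. The undefined part is a Boolean combination of the two.
\end{proof}

For a Datalog program $P$ no detour through formulas is needed, since its last stage is its least model. The next example is a slightly simplified instance of the transformation.

\begin{example}
The module \texttt{REACH} decides whether the directed graph \texttt{edge} has a path from \texttt{X} to \texttt{T}.
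\begin{verbatim}
   r1: reach(X,T)    :- seen(X,X,T).

   r2: seen(T,T,T).
   r3: seen(X,U,T)   :- \+ eq(U,T), race(X,U,T,T).

   r4: race(X,U,W,T) :- next(X,W,T).
   r5: race(X,U,W,T) :- \+ next(U,W,T), next(Z,W,T),
                        \+ seen(Z,W,T), race(X,U,Z,T).

   r6: next(T,W,T).
   r7: next(X,W,T)   :- edge(X,Y), seen(Y,W,T).

   r8: eq(X,X).
\end{verbatim}
Fix the last argument $t$. Let $S_i$ be the set of vertices with a path of length at most $i$ to $t$, and define $\ell$ and $\st$ as above. The vertex $t$ plays the role of the clock $0$, and $\mathtt{r2}$ accounts for $S_0=\{t\}$. The model and the level mapping in the proof of Theorem~\ref{thm:race} then apply unchanged, with $\mathtt{eq}$ as equality at level $0$.

Hence \texttt{REACH} is universally acceptable. Every answer to $\nxt$ is ground when its last two arguments are, so ground queries do not flounder. On every finite directed graph, $\mathtt{reach}(a,t)$ has a finite complete LDNF-tree, and it succeeds iff $t$ is reachable from $a$.
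\end{example}

\section{The Need for Complete Models}\label{sec:models}

The decrease of levels in $\mathtt{t5}$ depends on two negative literals that are mutually recursive with the head. We now show that some dependence of this kind is necessary.

Let $R_m\sqsupset\dots\sqsupset R_1$ be a hierarchy of modules with union $P$. For a sequence $\mathbf A$ of body literals of $R_i$, let $\mathbf A^+$ be the result of deleting the negative literals defined in $R_i$. Let $R_i^+$ be the result of doing so in every clause of $R_i$.

\begin{definition}[Positively Acceptable Hierarchy]
The hierarchy is \emph{positively acceptable} on a database $D$ if $P\cup D$ is acceptable and, for each $i$, there are a level mapping $|\ |_i$ and a model $I_i$ of $R_i^+$ such that
\begin{itemize}
\item $I_i$ agrees with $M_{P\cup D}$ on the relations not defined in $R_i$;
\item for every ground instance $A\la\mathbf A,B,\mathbf B$ of a clause of $R_i$ with $B$ defined in $R_i$, $I_i\models\mathbf A^+$ implies $|A|_i>|B|_i$.
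\end{itemize}
\end{definition}

Such a proof may use the exact meaning of all lower modules. Every acceptable stratified program has one: take its strata as modules and $I_i=M_{P\cup D}$. Recursion through negation is also allowed, provided that the decrease of levels follows from literals of lower modules alone. In that case, let $I_i$ contain all atoms defined in $R_i$. This covers acyclic modules, whose termination proofs need no model \cite{Mar96}.

For an acceptable $P\cup D$, say that $A$ \emph{calls} the atom of $B$ if there is a ground clause $A\la\mathbf A,B,\mathbf B$ with $M_{P\cup D}\models\mathbf A$. This relation is acyclic by Proposition~\ref{prop:ap}. The \emph{height} of $A$ is the greatest length of a sequence of calls starting from $A$.

\begin{lemma}\label{lem:height}
For every module $P$, relation $p$ and number $h$ there is a first-order formula $\varphi$ with the following property. If $P\cup D$ is acceptable and $p(\mathbf a)$ has height at most $h$, then $p(\mathbf a)\in M_{P\cup D}$ iff $D\models\varphi(\mathbf a)$.
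\end{lemma}
\begin{proof}
Let $T$ be the immediate consequence operator of $P\cup D$, and $M=M_{P\cup D}$. We show by induction on $j$ that $T^j(\emptyset)$ and $M$ agree on atoms of height less than $j$. Let $A$ have height at most $j$. In each ground clause for $A$, the literals up to and including the first one false in $M$ have height less than $j$. If none is false, this holds for all of them. So the body has the same value in $T^j(\emptyset)$ and in $M$. As $T(M)=M$, the claim follows for $j+1$. Finally, $T^{h+1}(\emptyset)$ is first-order definable, uniformly in $D$.
\end{proof}

In this section a \emph{graph} is finite, simple and undirected, and is given as a database with a symmetric relation $\mathtt{edge}$. It is \emph{$n$-wide} if its girth and all its degrees exceed $n$. The \emph{$n$-distance} of two vertices is the minimum of $n+1$ and their distance. The following form of locality is standard.

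\begin{lemma}\label{lem:local}
For every first-order formula $\varphi(\mathbf x)$ there is $n$ with the following property. If $G,H$ are $n$-wide, and the tuples $\mathbf a$ in $G$ and $\mathbf b$ in $H$ have the same pairwise $n$-distances, then $G\models\varphi(\mathbf a)$ iff $H\models\varphi(\mathbf b)$.
\end{lemma}
\begin{proof}
Otherwise take non-principal ultraproducts of counterexamples for $n=1,2,\dots$. We obtain two forests in which all degrees are infinite and which, by saturation, have infinitely many components. They contain tuples with equal pairwise distances that disagree on $\varphi$.

Call a set of vertices convex if it contains every path between two of its members. Since their distances are equal, the tuples have isomorphic finite convex hulls. Isomorphisms between finite convex sets have the back-and-forth property. Indeed, a new vertex either lies in a new component, or is joined to the set by a unique path, which can be copied because degrees are infinite. Hence the tuples satisfy the same formulas, a contradiction.
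\end{proof}

A set $X$ of vertices is \emph{$n$-closed} if every simple path of length at most $n$ with both ends in $X$ lies in $X$. We identify $X$ with the subgraph it induces.

\begin{lemma}\label{lem:closure}
In a graph of girth greater than $(k+1)n$, every set of at most $k$ vertices lies in an $n$-closed set of at most $kn$ vertices.
\end{lemma}
\begin{proof}
If the current set $X$ is not $n$-closed, some path of length at most $n$ has its ends in $X$ and a non-empty interior outside $X$. Add that interior to $X$. While $|X|\leq kn$, the girth forces the two ends to lie in different components of $X$. So there are at most $k-1$ steps, each adding fewer than $n$ vertices.
\end{proof}

The next lemma arranges copies of a graph in a ring without creating short paths.

\begin{lemma}\label{lem:ring}
Let $n\geq2$, let $G$ be $n$-wide, and let $X,Y$ be $n$-closed in $G$. Let $f:X\to Y$ be an isomorphism that fixes $X\cap Y$ pointwise. Then there are an $n$-wide graph $H$ and maps $\iota_j:G\to H$, for $j\in\mathbb Z_{n+2}$, that preserve $n$-distances and satisfy $\iota_j(f(x))=\iota_{j+1}(x)$ for all $x\in X$.
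\end{lemma}
\begin{proof}
Take copies $G_j$ of $G$ for $j\in\mathbb Z_{n+2}$. Form $H$ by identifying $f(x)$ in $G_j$ with $x$ in $G_{j+1}$, for all $x\in X$ and all $j$. Put $K=X\cap Y$. As $X\setminus K$ and $Y\setminus K$ are disjoint, no two vertices of one copy are identified. A copy meets its predecessor in its set $X$, its successor in its set $Y$, and every other copy in $K$. Any two copies have the same edges on their intersection. All degrees in $H$ exceed $n$.

Consider a graph $U\cup V$, where $U$ and $V$ have the same edges on $U\cap V$, and this set is $n$-closed in $V$. A simple path of length at most $n$ with both ends in $U$ lies in $U$, since an excursion outside $U$ would contradict closedness. A cycle of length at most $n$ therefore lies in $U$ if it has two vertices there. Otherwise it lies in $V$.

Now fix $j$ and a path or cycle of length at most $n$ in $H$. Together with $G_j$, it lies in a union of $n+1$ copies, which are necessarily consecutive. This union can be built from $G_j$ by adding copies at either end. Each new copy meets the part already built in its set $X$ or in its set $Y$. Apply the previous paragraph while removing the copies in reverse order. It shows that a simple path of length at most $n$ with both ends in $G_j$ lies in $G_j$. It also shows that a cycle of length at most $n$ lies in a single copy, which is impossible. So $H$ is $n$-wide, and the maps $\iota_j$ onto the copies preserve $n$-distances.
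\end{proof}

\begin{theorem}\label{thm:positive}
Let a hierarchy of modules be positively acceptable on every graph. Then there is $w$ such that each of its relations is first-order definable on the $w$-wide graphs. Consequently none of its relations is reachability. In particular, no universally acceptable stratified module computes reachability.
\end{theorem}
\begin{proof}
On a given graph $G$, let $J_i$ be the least model of $R_i^+$ that agrees with $M=M_{P\cup G}$ on the relations not defined in $R_i$. For atoms $A,A'$ defined in $R_i$, write $A\Rightarrow_i A'$ if there is a ground instance $A\la\mathbf A,B,\mathbf B$ of a clause of $R_i$ such that $J_i\models\mathbf A^+$ and $A'$ is the atom of $B$.

Since $J_i\subseteq I_i$, the relation $\Rightarrow_i$ is acyclic. Also $M\subseteq J_i$. This follows by induction on height, because each atom of $M$ has a clause with a true body, all of whose atoms it calls. So every call between atoms defined in $R_i$ is a $\Rightarrow_i$-step.

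We prove by induction on $i$ that there are $w_i$ and $h_i$ such that all $\Rightarrow_i$-paths on $w_i$-wide graphs have length at most $h_i$.

Assume this for all $j<i$. A sequence of calls passes through the modules in descending order. Hence, on sufficiently wide graphs, the relations that $R_i$ uses but does not define have atoms of bounded height. Call these relations \emph{imported}. By Lemmas~\ref{lem:height} and~\ref{lem:local}, there is $n\geq2$ such that
\begin{quote}
$(*)$\quad across all $n$-wide graphs, the truth of an imported atom depends only on its relation and the $n$-distances between its arguments.
\end{quote}
Let $k\geq1$ bound the arities in $P$, and put $w_i=(k+1)n$. Consider a path $A_0\Rightarrow_i A_1\Rightarrow_i\cdots$ on a $w_i$-wide graph $G$. By Lemma~\ref{lem:closure}, the arguments of $A_t$ lie in an $n$-closed set $X_t$ of at most $kn$ vertices. Number the vertices of each $X_t$.

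In terms of these numbers, the graph $X_t$ and the atom $A_t$ have boundedly many descriptions. Suppose that the path is longer than a suitable $h_i$, depending only on $P$ and $n$. By the pigeonhole principle and the sunflower lemma \cite{ER60}, there are more than $(kn)!$ indices with the same description whose sets have a common pairwise intersection. Two of these indices, say $s<t$, give the vertices of that intersection the same numbers. The number-preserving map $f:X_s\to X_t$ is then an isomorphism that fixes $X_s\cap X_t$ pointwise and sends $A_s$ to $A_t$.

Take $H$ and the maps $\iota_j$ from Lemma~\ref{lem:ring}. By $(*)$, each $\iota_j$ preserves the truth values of imported atoms. The clauses of $R_i^+$ are positive in the remaining relations. Hence $\iota_j$ sends the atoms of $J_i$ defined in $R_i$ to atoms of the corresponding model on $H$, and so it preserves $\Rightarrow_i$-steps. Thus, for every $j\in\mathbb Z_{n+2}$, there is a non-empty $\Rightarrow_i$-path on $H$ from $\iota_j(A_s)$ to $\iota_j(A_t)=\iota_{j+1}(A_s)$. These paths form a cycle, contradicting positive acceptability on $H$. This completes the induction.

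All atoms therefore have bounded height on sufficiently wide graphs, and Lemma~\ref{lem:height} gives the first claim. By Lemma~\ref{lem:local}, for some $n$ each binary relation of $P$ depends only on the $n$-distance on $n$-wide graphs. Take a connected $(2n+2)$-wide graph \cite{ES63}. Two opposite vertices of a shortest cycle have distance greater than $n$. In the disjoint union of two copies of this graph, the relation cannot distinguish that pair from a pair in different copies. So it is not reachability.
\end{proof}

\section{The Cost of Termination}\label{sec:cost}

The program $P^\diamond$ recomputes stages instead of storing them. We show that an exponential cost cannot be avoided in general, even by a program that builds arbitrary data structures. In this section programs may contain function symbols. They define no database relation, and they do not mention the constants of the database.

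A \emph{branch} of a complete LDNF-tree is a path from the root that may descend into subsidiary trees. It \emph{uses} a constant if it resolves with a database fact containing that constant. The \emph{outcome} of a node is the result of its query: success, finite failure, or floundering without success.

\begin{lemma}\label{lem:transfer}
Suppose that Duplicator wins the $r$-round Ehrenfeucht--Fra\"\i ss\'e game on databases $D$ and $D'$. Suppose that the nullary atom $\mathtt{goal}$ terminates in $P\cup D$ and in $P\cup D'$, and that no branch of either tree uses more than $r$ constants. Then $\mathtt{goal}$ has the same outcome in both.
\end{lemma}
\begin{proof}
Say that two nodes, one in each tree, \emph{correspond} if there is a bijection $\pi$ between the constants used on their branches with two properties. First, $\pi$ turns one query into a variant of the other. Second, Duplicator wins $r-|\pi|$ further rounds from $\pi$. The roots correspond. We show by induction on the size of the two complete subtrees that corresponding nodes have the same outcome.

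This is clear if the queries are empty or begin with a non-ground negative literal. If the selected atoms are not database atoms, the same clauses of $P$ apply, and the children correspond.

Suppose that they are database atoms. A child of one node comes from a fact, and its branch uses at most $r$ constants. Let Spoiler play the new constants of that fact. Duplicator's replies extend $\pi$ and send the fact to a fact of the other database. Injective renaming of constants commutes with unification, so the other node has a corresponding child. The argument applies in both directions.

If the selected literals are ground and negative, the roots of the subsidiary trees correspond, and so have the same outcome. The two nodes then have either no children or one child each, and these children correspond.
\end{proof}

The hard query is solvability of \emph{path systems}, given by the following Datalog program.
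\begin{verbatim}
   p1: acc(X) :- source(X).
   p2: acc(X) :- rule(X,Y,Z), acc(Y), acc(Z).
   p3: goal   :- target(X), acc(X).
\end{verbatim}
We encode linear equations in path systems. Let $r\geq1$ and $h=r^2$, and choose a prime $p$ with $h<p\leq2h$. A \emph{gate} is a polynomial
\[
g_{\alpha,\beta}=x^\alpha(1+x)^\beta\in\mathbb F_p[x],\qquad\alpha+\beta\leq h .
\]
The gates with $\alpha=0$ are \emph{inputs}, and $x^h$ is the \emph{output}. Note that $g_{\alpha+1,\beta}=g_{\alpha,\beta+1}-g_{\alpha,\beta}$.

We use Theorem 17 of \cite{CGKPS}. It states that if $F=\sum_{j=1}^k c_jx^{\alpha_j}(1+x)^{\beta_j}$ is non-zero, $\alpha_1\leq\dots\leq\alpha_k$, and the characteristic exceeds every $\alpha_j+\beta_j$, then the multiplicity of $0$ as a root of $F$ is at most $\max_j\bigl(\alpha_j+\binom{k+1-j}{2}\bigr)$.

\begin{lemma}\label{lem:gates}
No minimal linearly dependent set of at most $r+1$ gates contains both an input and the output.
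\end{lemma}
\begin{proof}
Otherwise write the dependence as $\sum_{j=1}^q c_jg_{\alpha_j,\beta_j}=0$, with $q\leq r+1$ and $0=\alpha_1\leq\dots\leq\alpha_q=h$. For $1\leq k<q$, the sum of the first $k$ terms is non-zero by minimality, and it is divisible by $x^{\alpha_{k+1}}$. Hence
\[
\alpha_{k+1}\leq\max_{j\leq k}\Bigl(\alpha_j+\binom{k+1-j}{2}\Bigr).
\]
Since $\binom{j-1}{2}+\binom{k+1-j}{2}\leq\binom k2$, induction gives $\alpha_{k+1}\leq\binom k2$. Thus $h\leq\binom r2$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:cost}
\leavevmode
\begin{enumerate}
\item Every global relation definable in least fixpoint logic is computed by a universally acceptable module in which ground atoms do not flounder and have cost $2^{n^{O(1)}}$ on databases with $n$ constants.
\item Let $P$ be a program, possibly with function symbols, in which $\mathtt{goal}$ succeeds exactly on the solvable path systems. Then the worst-case cost of $\mathtt{goal}$, over databases with at most $n$ constants, none occurring in $P$, is $2^{\Omega(n^{1/6})}$.
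\end{enumerate}
\end{theorem}
\begin{proof}
For the first item, take $P'$ from the proof of Theorem~\ref{thm:main}. Replace every positive body atom $q(\mathbf s)$ that is not a database atom with $\neg\bar q(\mathbf s)$, and add the clause $\bar q(\mathbf X)\la\neg q(\mathbf X)$. The module remains universally acceptable: double all levels, and place each $\bar q(\mathbf a)$ one level above $q(\mathbf a)$.

After the $\mathtt{dom}$ prefix of a clause, every literal is ground and yields at most one child. So the LDNF-tree of a ground atom, without its subsidiary trees, has $n^{O(1)}$ nodes. Subsidiary trees are nested to depth $O((\ell+3)^2)=n^{O(1)}$, which gives the bound.

For the second item, define databases $D_0$ and $D_1$. Their constants are the triples $(g,a,i)$, where $g$ is a gate, $a\in\mathbb F_p$ and $i\in\{0,1\}$. All facts hold for every choice of the third components, which we omit. Besides the $\mathtt{dom}$ facts, $D_e$ contains
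\begin{itemize}
\item $\mathtt{source}((g,0))$ for every input $g$;
\item $\mathtt{rule}((g_{\alpha+1,\beta},b-a),(g_{\alpha,\beta},a),(g_{\alpha,\beta+1},b))$ for $\alpha+\beta<h$ and $a,b\in\mathbb F_p$;
\item $\mathtt{target}((x^h,e))$.
\end{itemize}
The constants satisfying $\mathtt{acc}$ are those with second component $0$. So $D_0$ is solvable and $D_1$ is not. Both have $O(ph^2)=O(r^6)$ constants.

Duplicator wins the $r$-round game as follows. She maintains a basis, consisting of gates, for the span of the output and the gates played so far. Initially it contains only the output, and she adds a played gate whenever it lies outside the current span. Let $\delta(g)$ be the coefficient of the output when $g$ is written in this basis. This value does not change as the basis grows. She matches $(g,a,i)$ in $D_0$ with $(g,a+\delta(g),i)$ in $D_1$.

The matching respects $\mathtt{rule}$ because $\delta$ is linear, and $\mathtt{target}$ because $\delta(x^h)=1$. It respects $\mathtt{source}$ because $\delta(g)=0$ for every played input $g$. Otherwise $g$ and the basis gates occurring in its expansion would form a set excluded by Lemma~\ref{lem:gates}.

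If one of the two complete LDNF-trees is infinite, there is nothing to prove. Otherwise, by Lemma~\ref{lem:transfer}, some branch of one of them uses more than $r$ constants. These involve more than $r/2$ pairs $(g,a)$. Exchanging $(g,a,0)$ and $(g,a,1)$ for any subset of those pairs is an automorphism of the database, so it maps the branch to a branch of the same tree. Different subsets give different sequences of facts. Hence the tree has at least $2^{r/2}$ nodes. Given $n$, we can choose $r=\Omega(n^{1/6})$.
\end{proof}

\section{Comparing with Flum, Kubierschky and Lud\"ascher's Approach}\label{sec:compare}

Call a module \emph{total} if its well-founded model is two-valued on every database. Answering a question in \cite{AHV95}, Flum, Kubierschky and Lud\"ascher \cite{FKL97} prove that every fixpoint relation is defined by a total module. Their module has a single recursive clause,
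\[
\mathtt{win}(\mathbf X)\la\mathtt{move}(\mathbf X,\mathbf Y),\ \neg\mathtt{win}(\mathbf Y),
\]
where $\mathtt{move}$ is defined without recursion.

Universally acceptable modules are total by Proposition~\ref{prop:ap}, so Theorem~\ref{thm:main} implies their expressiveness result. The two requirements differ, however. For the clause above, totality says that from every position one of the players can force a win. Acceptability says that every play is finite, however badly it is played. No choice of $\mathtt{move}$ closes this gap.

\begin{corollary}
No module in the above normal form is universally acceptable and computes reachability.
\end{corollary}
\begin{proof}
Split the module into a hierarchy with one defined relation in each part. The only body literal defined in its own part is $\neg\mathtt{win}(\mathbf Y)$, and it is preceded only by a literal of a lower part. So if the module is acceptable on a graph, the hierarchy is positively acceptable on it. Apply Theorem~\ref{thm:positive}.
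\end{proof}

\section{Conclusions}\label{sec:concl}

For function-free modules over finite databases, the method of \cite{BCER} is expressively complete. Every relation that such a module defines under the well-founded semantics is also computed by a module that the method proves terminating, on every database, with a polynomially bounded level mapping. The method loses this property if termination proofs may not consult negative literals defined in their own module. The construction is not a practical replacement for tabling, and by Theorem~\ref{thm:cost} no translation into general programs can keep complete LDNF-trees polynomial.

Bezem \cite{Bez93} proved that terminating programs compute all total recursive functions. There the input is a term, and terms are available as counters. For function-free programs, Kunen \cite{Kun88} showed that no \emph{strict} program defines transitive closure and its complement under his three-valued completion semantics. As noted in \cite{VRS91}, the work of Immerman \cite{Imm86} yields non-strict definitions under Fitting's semantics. These results concern the truth values that a semantics assigns, whereas termination requires every branch of the search to be finite.

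Besides stage comparison, our construction uses the old device of computing a predecessor by counting up from zero, which goes back to Kleene. A related result in the theory of program schemes is Urzyczyn's enumeration of finitely generated structures by recursive programs (see \cite{HKT00}). In that setting the generators induce a linear order, which a database does not provide.

The lower bound of Section~\ref{sec:cost} combines two known kinds of argument. Symmetry forces large computations in the complex object algebra \cite{SP94} and in choiceless models of computation \cite{BGS99}. Parity constraints arranged in layers force large quantifier rank \cite{Imm81}, and polynomial bounds of this kind are proved in \cite{GLN23}. We used the valuation bound of \cite{CGKPS}, together with the induction from its gap theorem, to obtain explicit hard instances of one fixed Datalog query.

Theorem~\ref{thm:positive} concerns programs in which all ground atoms terminate, and Theorem~\ref{thm:cost} concerns complete trees. We have not treated stratified programs that need only terminate on their main goal, nor searches that stop at the first answer. The best exponent in Theorem~\ref{thm:cost} also remains to be determined.

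\end{document}
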